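\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\Os}{\mathbb{O}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\qm}{qm}

\title{Sweeping a Positive Basis: Deterministic Coordinate Search\\
on Smooth Functions with $O(n\log n)$ Dimension Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
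\maketitle

\begin{abstract}
For a function on $\R^n$ that is bounded below and has a Lipschitz gradient, deterministic direct search is known to reach a gradient of norm at most $\epsilon$ in $O(n^2\epsilon^{-2})$ evaluations. No choice of positive spanning set lowers the factor $n^2$ in this bound, which comes from the cosine measure. In this paper, a deterministic algorithm that uses only the coordinate directions and sufficient decrease tests is proven to need $O(n\log n\,\epsilon^{-2})$ evaluations. For large $n$ and small $\epsilon$, this order is optimal among deterministic descent methods that visit each coordinate once per sweep, whatever their ordering and line search. For every size $n+1\le s\le 2n$, the same algorithm with a positive basis made of orthogonal regular simplices needs $O\big(\frac{n^2\log n}{s-n}\,\epsilon^{-2}\big)$ evaluations. Under the same sufficient decrease test, no positive spanning set of size $s$ achieves a better order.
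\end{abstract}

\section{Introduction}

Positive bases were introduced by Davis \cite{Davis} and supply the search directions of many methods in derivative-free optimization \cite{Survey,Kolda}. They are usually ranked by their cosine measure. Hare and Jarry-Bolduc \cite{HJ} gave an exact algorithm for this measure, so that positive bases could be compared, and drew attention to the search for the best positive basis of each size. Later work treats structured positive bases \cite{HJP}, computation in high dimension \cite{HS}, and arbitrary sets of $2n$ vectors \cite{Ivanov}.

The purpose of such a ranking is to save function evaluations. Direct search with a positive spanning set $\Pe$ of size $s$ reaches $\|\nabla f\|\le\epsilon$ within $O(s\cm(\Pe)^{-2}\epsilon^{-2})$ evaluations \cite{Vicente}. For the coordinate directions this is $O(n^2\epsilon^{-2})$, and Dodangeh, Vicente and Zhang \cite{DVZ} showed that $s\cm(\Pe)^{-2}$ is always at least of order $n^2$. The factor $n^2$ also appears for convex functions \cite{DV} and for methods based on coordinate line searches \cite{BKLL}. A linear or nearly linear factor has been obtained by drawing the directions at random \cite{GRVZ}, or by stepping along an estimated gradient rather than along a fixed set \cite{Grapiglia,ZhangLi}.

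This paper shows that neither device is needed. The algorithm studied here \emph{sweeps} a positive spanning set: it performs a short line search along each direction in turn. For functions that are bounded below and have a Lipschitz gradient, three results are obtained.
\begin{itemize}
\item[i.] With the coordinate directions, $O(n\log n\,\epsilon^{-2})$ evaluations suffice. The factor $n\log n$ also replaces $n^2$ for convex functions with a bounded level set and for strongly convex functions (Corollary \ref{cor:rates}).
\item[ii.] For large $n$ and small $\epsilon$, no deterministic descent method that visits each coordinate once per sweep can remove the logarithm. This holds even if the method chooses its order adaptively and sees the whole restriction of $f$ to each line (Theorem \ref{thm:lower}).
\item[iii.] For each size $n+1\le s\le 2n$, an explicit positive basis achieves the factor $n^2\log n/(s-n)$. This order is optimal among methods that move along a fixed set of size $s$ under the same sufficient decrease test (Proposition \ref{prop:linear}). By contrast, $s\cm(\Pe)^{-2}$ is at least of order $n^3/(s-n)$.
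\end{itemize}
The number of sweeps is governed by a quadratic analogue of the cosine measure. Two positive bases with the same cosine measure can differ in cost by a factor of order $n$ (Example \ref{ex:rank}).

Several ingredients come from earlier work. The line search is of the type used in \cite{BKLL,LS}, and merit functions that add a squared step size to $f$ are standard \cite{Survey}. For convex \emph{quadratic} functions, cyclic methods are known to lose only logarithmic factors against gradient descent \cite{Oswald,SunHong}, and Oswald \cite{Oswald} showed that a logarithm is needed for successive over-relaxation. Those results use the triangular truncation of a fixed Hessian. For general smooth functions, the bounds in \cite{BT,CSWD} lose a power of $n$ in the worst case. Lemma \ref{lem:drift} avoids this loss by applying the dyadic argument of the Rademacher--Menshov theorem \cite{KS} directly to the gradient. The lower bound uses a resisting oracle \cite{NY}, a logarithmic profile in the spirit of Menshov's example \cite{KS}, and a chain of stages as in \cite{CDHS}.

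The rest of the paper is arranged as follows. Section \ref{sec:prel} collects definitions and background results. Section \ref{sec:main} presents the algorithm and its upper bounds. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conc} lists open directions.

\section{Preliminaries}\label{sec:prel}

Throughout, $n\ge2$. A finite set of vectors is identified with the matrix having these vectors as columns. The Euclidean norm and the spectral norm are both written $\|\cdot\|$, the vector of ones is $\one$, and $t_+=\max\{t,0\}$. The letter $C$ denotes a positive absolute constant whose value may change from line to line.

A starting point $x_0\in\R^n$ is fixed. For $L,\Delta>0$, the class $\Fc(L,\Delta)$ consists of the differentiable functions $f:\R^n\to\R$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$.

\begin{definition}[Positive spanning set and positive basis]
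A set $\Pe=\begin{bmatrix}d_1&\cdots&d_s\end{bmatrix}$ is a positive spanning set of $\R^n$ if every vector of $\R^n$ is a nonnegative combination of the $d_i$. It is a positive basis if no proper subset has this property. The $d_i$ are always taken to be unit vectors.
\end{definition}

\begin{definition}[Cosine measure and quadratic measure]
For a positive spanning set $\Pe$,
$$\cm(\Pe)=\min_{\|u\|=1}\max_{d\in\Pe}u^\top d,\qquad
\qm(\Pe)=\min_{\|u\|=1}\Big(\sum_{d\in\Pe}(u^\top d)_+^2\Big)^{1/2}.$$
\end{definition}

The quadratic measure is a one-sided lower frame bound. It counts all descent directions, whereas the cosine measure counts only the best one. Clearly $\cm(\Pe)\le\qm(\Pe)\le\sqrt s\,\cm(\Pe)$.

The following positive bases are studied in \cite{HJP}.

\begin{definition}[Orthogonal simplices]
Let $n+1\le s\le2n$. Split $\R^n$ into $s-n$ coordinate subspaces whose dimensions differ by at most one. In each subspace, take the vertices of a regular simplex inscribed in the unit sphere. The union is a positive basis of size $s$, denoted $\Os^n_s$. In particular, $\Os^n_{2n}=\begin{bmatrix}e_1&-e_1&\cdots&e_n&-e_n\end{bmatrix}$.
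\end{definition}

\begin{proposition}\label{prop:simplices}
For $n+1\le s\le 2n$, $\ \|\Os^n_s\|^2\le2$ and $\qm(\Os^n_s)^2\ge \lceil n/(s-n)\rceil^{-1}\ge(s-n)/(2n)$.
\end{proposition}
\begin{proof}
For a regular simplex $d_0,\dots,d_p$ in $\R^p$ and $u\in\R^p$, the numbers $t_i=u^\top d_i$ satisfy $\sum t_i=0$ and $\sum t_i^2=\frac{p+1}{p}\|u\|^2\le2\|u\|^2$. At most $p$ of them are positive, so
$$\sum(-t_i)_+^2\le\Big(\sum(-t_i)_+\Big)^2=\Big(\sum(t_i)_+\Big)^2\le p\sum(t_i)_+^2.$$
Hence $\sum(t_i)_+^2\ge\|u\|^2/p$. Summing over the subspaces gives both claims.
\end{proof}

\begin{theorem}[Tikhomirov \cite{Tikhomirov}]\label{thm:tikh}
Every positive spanning set $\Pe$ of $\R^n$ of size $s\le2n$ satisfies $\cm(\Pe)\le C\sqrt{s-n}/n$.
\end{theorem}

Lastly, Section \ref{sec:lower} requires an extension theorem whose constant does not depend on the dimension.

\begin{definition}[Regular pair]
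Let $E\subseteq\R^n$, $F:E\to\R$ and $g:E\to\R^n$. The pair $(F,g)$ is $\lambda$-regular if, for all $x,x'\in E$,
\begin{equation}\label{eq:regular}
\|g(x')-g(x)\|\le\lambda\|x'-x\|,\qquad |F(x')-F(x)-g(x)^\top(x'-x)|\le\lambda\|x'-x\|^2.
\end{equation}
\end{definition}

\begin{theorem}[Wells \cite{Wells}, Le Gruyer \cite{LeGruyer}]\label{thm:ext}
If $(F,g)$ is $\lambda$-regular on $E$, then $F$ extends to a differentiable function on $\R^n$ whose gradient is $5\lambda$-Lipschitz and equals $g$ on $E$.
\end{theorem}

Indeed, the least Lipschitz constant is shown in \cite{LeGruyer} to be $\sup_{x\neq x'}\big(\sqrt{A^2+B^2}+|A|\big)$, where
$$A=\frac{2(F(x)-F(x'))+(g(x)+g(x'))^\top(x'-x)}{\|x'-x\|^2},\qquad B=\frac{\|g(x')-g(x)\|}{\|x'-x\|},$$
and \eqref{eq:regular} gives $|A|\le2\lambda$ and $B\le\lambda$.

\section{Main results}\label{sec:main}

The algorithm is stated first. It uses function values only through the outcome of the test \eqref{eq:test}.

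\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Sweeping a positive spanning set}\label{alg:sweep}
Given $\Pe=\begin{bmatrix}d_1&\cdots&d_s\end{bmatrix}$, $x_0\in\R^n$, $c>0$ and $\rho_0>0$, repeat for $k=0,1,2,\dots$\;
\textbf{1. Sweep.} Set $y_0=x_k$ and $\alpha=\rho_k/\sqrt s$. For $i=1,\dots,s$:\;
\quad(1.1) For $t=\alpha,2\alpha,4\alpha,\dots$, until the first failure, test whether
\begin{equation}\label{eq:test}
f(y_{i-1}+td_i)\le f(y_{i-1})-ct^2.
\end{equation}
\quad(1.2) Let $a_i$ be the last $t$ that passed, or $0$ if none did. Set $y_i=y_{i-1}+a_id_i$.\;
\textbf{2. Update.} Set $x_{k+1}=y_s$ and $\rho_{k+1}=\max\{\rho_k/2,\|a\|\}$, where $a=(a_1,\dots,a_s)$.\;
\end{algorithm}

Step (1.1) terminates when $f$ is bounded below. The proofs below remain valid if the order of the directions changes from one sweep to the next. Throughout this section, $f\in\Fc(L,\Delta)$ and
$$h=\lceil\log_2s\rceil,\qquad \Lambda=4c+2L+Lh\|\Pe\|^2,\qquad V_k=f(x_k)-\inf f+\tfrac c2\rho_k^2.$$

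Each direction is tested at a different point, so the tests do not refer to a single gradient. Bounding the $s$ resulting errors one at a time costs a factor $\sqrt s$. The next lemma bounds them together.

\begin{lemma}\label{lem:drift}
Let $a\in\R^s$ and $y_i=y_{i-1}+a_id_i$ for $i=1,\dots,s$. Then
$$\Big(\sum_{i=1}^s\big(d_i^\top[\nabla f(y_{i-1})-\nabla f(y_0)]\big)^2\Big)^{1/2}\le Lh\|\Pe\|^2\|a\|.$$
\end{lemma}
\begin{proof}
For $0\le j<s$, let $j_\ell=2^\ell\lfloor j/2^\ell\rfloor$. Then $j_0=j$ and $j_h=0$, so
$$\nabla f(y_j)-\nabla f(y_0)=\sum_{\ell=0}^{h-1}\big[\nabla f(y_{j_\ell})-\nabla f(y_{j_{\ell+1}})\big].$$
Fix $\ell$ and group the indices $j$ by the value $b=j_{\ell+1}$. Within a group, the bracket is either zero or equal to $v_b=\nabla f(y_{b+2^\ell})-\nabla f(y_b)$. Moreover,
$$\sum_{i=1}^s(d_i^\top v_b)^2\le\|\Pe\|^2\|v_b\|^2\le L^2\|\Pe\|^2\Big\|\sum_{b<i\le b+2^\ell}a_id_i\Big\|^2\le L^2\|\Pe\|^4\sum_{b<i\le b+2^\ell}a_i^2.$$
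The ranges $(b,b+2^\ell]$ are disjoint. Therefore the vector with entries $d_{j+1}^\top[\nabla f(y_{j_\ell})-\nabla f(y_{j_{\ell+1}})]$, $0\le j<s$, has norm at most $L\|\Pe\|^2\|a\|$. The triangle inequality over the $h$ values of $\ell$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:sweep}
Sweep $k$ of Algorithm \ref{alg:sweep} satisfies the following.
\begin{itemize}
\item[i.] $\qm(\Pe)\,\|\nabla f(x_k)\|\le\Lambda\rho_{k+1}$.
\item[ii.] $V_k-V_{k+1}\ge\frac c2\rho_{k+1}^2$.
\item[iii.] It uses at most $s\big(\frac52+\log_2(\rho_{k+1}/\rho_k)\big)$ evaluations.
\end{itemize}
\end{proposition}
\begin{proof}
i. The test along $d_i$ fails for some $t\le\alpha+2a_i$. Since $f(y+td_i)\le f(y)+td_i^\top\nabla f(y)+Lt^2/2$, this failure gives
$$\big(-d_i^\top\nabla f(y_{i-1})\big)_+\le(c+L/2)(\alpha+2a_i).$$
The vector of right-hand sides has norm at most $(c+L/2)(\rho_k+2\|a\|)\le(4c+2L)\rho_{k+1}$. The map $t\mapsto t_+$ is $1$-Lipschitz, so Lemma \ref{lem:drift} yields
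$$\qm(\Pe)\,\|\nabla f(x_k)\|\le\Big(\sum_{i=1}^s\big(-d_i^\top\nabla f(x_k)\big)_+^2\Big)^{1/2}\le(4c+2L)\rho_{k+1}+Lh\|\Pe\|^2\|a\|\le\Lambda\rho_{k+1}.$$

ii. By \eqref{eq:test}, $V_k-V_{k+1}\ge c\|a\|^2+\frac c2(\rho_k^2-\rho_{k+1}^2)$. This is at least $\frac c2\rho_{k+1}^2$ both when $\rho_{k+1}=\|a\|$ and when $\rho_{k+1}=\rho_k/2$.

iii. Let $b_i=\max\{a_i,\alpha/2\}$. Direction $d_i$ uses exactly $2+\log_2(b_i/\alpha)$ evaluations, and $\sum b_i^2\le\|a\|^2+\rho_k^2/4\le2\rho_{k+1}^2$. By concavity of the logarithm, the total is at most $2s+\frac s2\log_2(2\rho_{k+1}^2/\rho_k^2)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Pe$ be a positive spanning set of size $s$, let $f\in\Fc(L,\Delta)$, and let $\epsilon>0$. Algorithm \ref{alg:sweep} reaches an iterate $x_K$ with $\|\nabla f(x_K)\|\le\epsilon$ for some
$$K\le\frac{\Lambda^2}{\qm(\Pe)^2\,\epsilon^2}\Big(\frac{2\Delta}{c}+\rho_0^2\Big).$$
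For every $K$, computing $x_K$ takes at most $1+\frac52sK+\frac s2\log_2\big(1+\frac{2\Delta}{c\rho_0^2}\big)$ evaluations.
\end{theorem}
\begin{proof}
Proposition \ref{prop:sweep}(ii) gives $\sum_{k\ge1}\rho_k^2\le2V_0/c\le2\Delta/c+\rho_0^2$. By part (i), every $k$ with $\|\nabla f(x_k)\|>\epsilon$ contributes more than $\qm(\Pe)^2\epsilon^2/\Lambda^2$ to this sum, which bounds $K$. The counts in part (iii) add up to $\frac52sK+s\log_2(\rho_K/\rho_0)$, and $\rho_K^2\le2\Delta/c+\rho_0^2$.
\end{proof}

In particular, the choice $c=Lh\|\Pe\|^2$ and $\rho_0^2=\Delta/c$ gives $\Lambda\le7c$ and
\begin{equation}\label{eq:tuned}
K\le147\,\frac{\|\Pe\|^2}{\qm(\Pe)^2}\,\lceil\log_2s\rceil\,\frac{L\Delta}{\epsilon^2}.
\end{equation}
The same dependence on $n$ is obtained without knowing $L$ or $\Delta$.

\begin{corollary}\label{cor:rates}
Let $n+1\le s\le2n$, $f\in\Fc(L,\Delta)$ and $0<\epsilon\le\frac12$. Run Algorithm \ref{alg:sweep} with $\Pe=\Os^n_s$, $c=h$ and $\rho_0^2=1/h$. Put $W=n^2\log n/(s-n)$, so that $W=n\log n$ for the coordinate directions.
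\begin{itemize}
\item[i.] An iterate with $\|\nabla f(x_k)\|\le\epsilon$ is reached within $O(W\epsilon^{-2})$ evaluations.
\item[ii.] If $f$ is convex and $\{x:f(x)\le f(x_0)\}$ has diameter at most $R$, then $f(x_k)-\inf f\le\epsilon$ within $O(W\epsilon^{-1})$ evaluations.
\item[iii.] If $f$ is $\nu$-strongly convex, then $f(x_k)-\inf f\le\epsilon$ within $O(W\log(1/\epsilon))$ evaluations.
\end{itemize}
The implied constants depend only on $L$, $\Delta$ and, where they appear, $R$ and $\nu$.
\end{corollary}
\begin{proof}
Let $Q=\Lambda^2/(c\qm(\Pe)^2)$. By Proposition \ref{prop:simplices}, $Q\le32(1+L)^2hn/(s-n)$. Also $V_0\le\Delta+\frac12$, and $K$ sweeps cost $O(n(K+1))$ evaluations. Part (i) now follows from Theorem \ref{thm:upper}.

Write $D_k=V_k-V_{k+1}$. Proposition \ref{prop:sweep} gives
$$\|\nabla f(x_k)\|^2\le2QD_k\qquad\text{and}\qquad V_{k+1}\le f(x_k)-\inf f+D_k.$$
In case (ii), $f(x_k)-\inf f\le R\|\nabla f(x_k)\|$ and $D_k\le V_0$, so $V_{k+1}^2\le AD_k$ with $A=4R^2Q+2V_0$. Hence at most $1+A/v$ indices $k$ have $v<V_{k+1}\le2v$. Summing over the values $v=\epsilon,2\epsilon,4\epsilon,\dots$ below $V_0$ shows that $V_k\le\epsilon$ after $O(1+A/\epsilon)$ sweeps.

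In case (iii), $f(x_k)-\inf f\le\|\nabla f(x_k)\|^2/(2\nu)$, so $V_{k+1}\le(1+Q/\nu)D_k$. Equivalently, $V_{k+1}\le\big(1-\frac1{2+Q/\nu}\big)V_k$.
\end{proof}

\section{Lower bounds on the complexity}\label{sec:lower}

\subsection{The choice of the positive spanning set}

The first lower bound is elementary. Its part (i) applies to every method, deterministic or not, whose moves follow $\Pe$ and pass the test \eqref{eq:test}.

\begin{proposition}\label{prop:linear}
Let $\Pe$ be a positive spanning set, $c>0$, and $L\Delta\ge4\epsilon^2$.
\begin{itemize}
\item[i.] There is $f\in\Fc(L,\Delta)$ for which more than $c\Delta/(8\cm(\Pe)^2\epsilon^2)$ moves along $\Pe$, each passing \eqref{eq:test}, are needed to go from $x_0$ to a point with $\|\nabla f\|\le\epsilon$.
\item[ii.] There is $f\in\Fc(L,\Delta)$ for which Algorithm \ref{alg:sweep} needs more than $c\Delta/(8\qm(\Pe)^2\epsilon^2)$ sweeps to reach such a point.
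\end{itemize}
\end{proposition}
\begin{proof}
Let $\tau=\Delta/(4\epsilon)$. Let $\omega(0)=0$, and let $\omega'$ equal $1$ on $(-\infty,\tau]$, equal $0$ on $[\tau+2\epsilon/L,\infty)$, and be affine in between. For a unit vector $u$, the function $f(x)=-2\epsilon\,\omega(u^\top(x-x_0))$ belongs to $\Fc(L,\Delta)$. Its gradient has norm $2\epsilon$ wherever $u^\top(x-x_0)\le\tau$.

A move $td$ that passes \eqref{eq:test} satisfies $ct^2\le2\epsilon t(u^\top d)_+$. It therefore increases $u^\top x$ by at most $2\epsilon(u^\top d)_+^2/c$. Choosing $u$ to attain $\cm(\Pe)$ gives (i), and choosing $u$ to attain $\qm(\Pe)$ gives (ii).
\end{proof}

By Theorem \ref{thm:tikh}, the bound in (i) is at least $\frac{n^2}{C(s-n)}\cdot\frac{c\Delta}{\epsilon^2}$ for every $\Pe$ of size $s\le2n$. With $c=h$, this matches Corollary \ref{cor:rates}(i) in $n$, $s$ and $\epsilon$.

Part (ii) and Theorem \ref{thm:upper} together apply to every $\Pe$. If $c\ge Lh\|\Pe\|^2$, $\rho_0^2\le\Delta/c$ and $L\Delta\ge4\epsilon^2$, then the worst-case number of sweeps is $c\Delta/(\qm(\Pe)^2\epsilon^2)$ up to absolute constants. The cosine measure does not determine this number.

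\begin{example}[Equal cosine measures and unequal costs]\label{ex:rank}
Let $n$ be even, and recall that $1/\cm(\Pe)$ is the largest norm on the polytope $\{x:\Pe^\top x\le\one\}$. For $\Os^n_{3n/2}$, this polytope is a product of $n/2$ triangles of circumradius $2$. Thus $\cm(\Os^n_{3n/2})^{-2}=2n$, while $\qm(\Os^n_{3n/2})^2\ge\frac12$.

Now let $\D$ consist of $\pm e_1$, $\pm(\cos\vartheta\,e_1+\sin\vartheta\,e_2)$ and $\pm e_3,\dots,\pm e_n$, where $\sin^2(\vartheta/2)=1/(n+2)$. Then
$$\cm(\D)^{-2}=(n-2)+(n+2)=2n,\qquad\qm(\D)^2=1-\cos\vartheta=\frac2{n+2},\qquad\|\D\|^2\le4.$$
With $c=4L\lceil\log_22n\rceil$, $\rho_0^2=\Delta/c$ and $L\Delta\ge4\epsilon^2$, the worst-case number of sweeps is larger for $\D$ by a factor of order $n$.
\end{example}

\subsection{The logarithm is necessary}

Proposition \ref{prop:linear} leaves open whether a weaker test, a better line search or a better order could remove the logarithm from \eqref{eq:tuned}. For coordinate sweeps, none of them can.

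\begin{definition}[Coordinate sweep method]
A coordinate sweep method is a deterministic procedure that starts at $x_0$ and performs sweeps, each of which visits every index $1,\dots,n$ exactly once. When it visits $i$ from the position $y$, it observes the whole function $t\mapsto f(y+te_i)$. It then stays at $y$ or moves to a point of this line with a strictly smaller value. The order and the moves may depend on $n,L,\Delta,\epsilon$ and on all observations made so far.
\end{definition}

Algorithm \ref{alg:sweep} with $\Os^n_{2n}$ is such a method, the searches along $e_i$ and $-e_i$ forming one visit.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $n\ge C_0$ and $L\Delta\ge C_0\epsilon^2$. For every coordinate sweep method, there is $f\in\Fc(L,\Delta)$ such that $\|\nabla f\|>\epsilon$ at every position occupied during the first
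$$\Big\lfloor\frac{\log n}{C_0}\cdot\frac{L\Delta}{\epsilon^2}\Big\rfloor$$
sweeps.
\end{theorem}

Charging at least one evaluation per visit, Theorem \ref{thm:lower} and \eqref{eq:tuned} show that the optimal worst-case cost of a coordinate sweep method in this range is $\Theta(n\log n\cdot L\Delta/\epsilon^2)$.

The proof rests on a game in dimension $N$. A position $\eta\in[0,1)^N$ starts at $0$. A \emph{play} is a finite sequence of visits, grouped into consecutive \emph{rounds}, and no index is visited twice in a round. At each visit, a player names an index $i$, and an adversary declares the visit \emph{open} or \emph{closed}. If it is open, the player adds to $\eta_i$ any \emph{step} $a\ge0$ with $\eta_i+a<1$. If it is closed, $\eta$ does not change.

The \emph{segment} of a visit to $i$ from $\eta$ is the set of $\xi\in(-1,1)^N$ that agree with $\eta$ outside coordinate $i$. On this segment, put
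$$\mu(\xi)=\begin{cases}\one^\top\xi&\text{if the visit is open,}\\ \one^\top\eta&\text{if the visit is closed.}\end{cases}$$
Let $S$ be the union of $\{0\}$ and all segments, with $\mu(0)=0$. The next lemma says that the adversary can slow the player by a logarithmic factor while remaining consistent with a smooth function.

\begin{lemma}\label{lem:game}
Let $N$ be sufficiently large and $m=\lfloor\frac12\log_2N\rfloor$. The adversary has a rule, depending only on the past, under which every play satisfies the following.
\begin{itemize}
\item[i.] In each round, $\one^\top\eta$ increases by at most $2N/m$.
\item[ii.] The function $\mu$ is well defined on $S$, and there is $g:S\to[0,1]^N$ such that $(\mu,g)$ is $C$-regular.
\item[iii.] If $\one^\top\eta\le N/4$ at the end of the play, then $\one^\top g\ge N/2$ on $S$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $R=2^{m+2}$ and $B=6m^2R$. For large $N$, $B+1\le N/m^2\le N/4$.

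\emph{Step 1: the rule.} The \emph{time} of a visit is the sum of the squares of all earlier steps. Let $T^-$ and $T^+$ be the values of this sum at the start and at the end of a round. Some indices become \emph{retired} during the play, and every visit to a retired index is closed. Any other visit, at time $T$, is closed exactly when
$$T\ge T^-+B+q/m^2,$$
where $q-1$ visits have already been closed in this way during the round. Such a visit is called a \emph{refusal}. At the end of the round, the indices refused in it at times greater than $T^+-R-4$ are retired.

Time advances only at open visits, and by less than $1$ at each. Hence the $q$-th refusal of a round has its time in $[T^-+B+q/m^2,\;T^-+B+q/m^2+1)$. Refusals in different rounds are at least $B>2R$ apart. It follows that
\begin{equation}\label{eq:density}
\text{an interval of length $\lambda\in[1,2R]$ contains the times of at most $3m^2\lambda$ refusals.}
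\end{equation}
In particular, a round retires at most $B$ indices, and it retires none unless $T^+-T^-\ge B$.

Every open visit has $T<T^-+B+N/m^2$. So the squares of the at most $N$ steps of a round sum to at most $2N/m^2$. The Cauchy--Schwarz inequality gives (i).

\emph{Step 2: the missing slope.} Once the play is over, a function $\delta:\R\to[0,1]^N$ is defined as follows. Let $\chi(t)=\min\{1,(2-|t|)_+\}$. A refusal of $i$ at time $T$ that does not lead to retirement contributes to $\delta_i$ the \emph{bump}
$$t\mapsto\frac1m\sum_{\ell=2}^{m+1}\chi\Big(\frac{t-T}{2^\ell}\Big).$$
The bump equals $1$ on $[T-4,T+4]$. It vanishes outside $(T-R,T+R)$, which lies in $(T^-+4,T^+-4)$. A refusal that leads to retirement contributes instead the \emph{ramp} that is $0$ for $t\le T^-+4$, is $1$ for $t\ge T^-+B-4$, and is affine in between.

An index is visited at most once per round, so at most one contribution to $\delta_i$ is nonzero at any $t$. For the same reason,
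\begin{equation}\label{eq:margin}
\text{if $i$ is visited at time $T$, then on $[T-4,T+4]$,}\quad
\delta_i=\begin{cases}0&\text{if the visit is open,}\\1&\text{if it is closed.}\end{cases}
\end{equation}

Let $J$ be an interval of length $\lambda$, and let $Z$ be the set of indices $i$ such that $\delta_i$ vanishes somewhere on $J$. It is claimed that, for $t,t'\in J$,
\begin{equation}\label{eq:osc}
\|\delta(t)-\delta(t')\|\le C\min\{\lambda,\sqrt\lambda\},\qquad\Big(\sum_{i\in Z}\delta_i(t)^2\Big)^{1/2}\le C\sqrt\lambda.
\end{equation}
Write $\delta=\delta^*+\sum_\ell\delta^\ell$, where $\delta^*$ collects the ramps and $\delta^\ell$ collects the $\ell$-th terms of the bumps. By \eqref{eq:density}, at most $12m^22^\ell$ entries of $\delta^\ell(t)$ are nonzero. Therefore $\|\delta^\ell(t)\|\le4\cdot2^{\ell/2}$ and, almost everywhere, $\|(\delta^\ell)'(t)\|\le4\cdot2^{-\ell/2}$. By Minkowski's integral inequality, the oscillations on $J$ of the entries of $\delta^\ell$ form a vector of norm at most $4\lambda2^{-\ell/2}$.

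At any time, at most $B$ ramps are rising, each with slope at most $2/B$. So the oscillations on $J$ of the entries of $\delta^*$ sum to at most $2\lambda$, and each is at most $\min\{1,\lambda\}$. They form a vector of norm at most $\sqrt2\min\{\lambda,\sqrt\lambda\}$.

All parts of $\delta$ are nonnegative. For $i\in Z$, each part of $\delta_i(t)$ is therefore bounded by its oscillation on $J$. Hence both left-hand sides in \eqref{eq:osc} are at most
$$\sqrt2\min\{\lambda,\sqrt\lambda\}+\sum_{\ell\ge2}\min\{8\cdot2^{\ell/2},\,4\lambda2^{-\ell/2}\}.$$
Splitting the sum at $2^\ell=\lambda$ gives two geometric series and proves \eqref{eq:osc}.

\emph{Step 3: the gradient.} Let $\theta_i(t)=\sum a\min\{a,(t-b)_+\}$, where the sum runs over the steps $b\to b+a$ of coordinate $i$. Each $\theta_i$ is $1$-Lipschitz with values in $[0,1]$. Define
$$\Theta(\xi)=\sum_{i=1}^N\theta_i(\xi_i),\qquad g(\xi)=\one-\delta(\Theta(\xi)).$$
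A visit from $\eta$ has time $T=\Theta(\eta)$, and $|\Theta(\xi)-T|\le1$ on its segment.

Consider two visits, in either order, with indices $i,j$, positions $\eta,\eta'$ and times $T,T'$. Let $\xi,\xi'$ lie on their segments, and put $r=\|\xi'-\xi\|$. For $l\notin\{i,j\}$, the steps of coordinate $l$ between the two visits sum to $|\xi'_l-\xi_l|$, so their squares sum to at most $(\xi'_l-\xi_l)^2$. Thus
\begin{equation}\label{eq:clock}
|\Theta(\xi')-\Theta(\xi)|\le r^2+2r,\qquad|T'-T|\le r^2+2.
\end{equation}
The first inequality and \eqref{eq:osc} give $\|g(\xi')-g(\xi)\|\le Cr$.

Write $\bar\delta=\delta(\Theta(\xi))$. Let $\kappa=1$ if the visit to $j$ is closed, and $\kappa=0$ otherwise. Applying \eqref{eq:margin} to the visit to $i$ gives $\mu(\xi)=\one^\top\xi-\bar\delta_i(\xi_i-\eta_i)$, and so
\begin{equation}\label{eq:remainder}
\mu(\xi')-\mu(\xi)-g(\xi)^\top(\xi'-\xi)=\bar\delta^\top(\eta'-\eta)+(\bar\delta_j-\kappa)(\xi'_j-\eta'_j).
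\end{equation}
If $\eta'_l\ne\eta_l$, then $l$ has an open visit at a time between $T$ and $T'$. By \eqref{eq:clock}, all such times, and $T'$ itself, lie within $r^2+3$ of $\Theta(\xi)$.

If $r\le1$, both terms on the right of \eqref{eq:remainder} vanish by \eqref{eq:margin}. The case $r=0$ shows that $\mu$ is well defined. If $r>1$, the second term is at most $2$ in absolute value. The first is at most $Cr\|\eta'-\eta\|$ in absolute value, by the second part of \eqref{eq:osc} with $\lambda=8r^2$. Since $\|\eta'-\eta\|^2\le r^2+2\le3r^2$, this proves (ii).

Finally, at most $B$ bumps are nonzero at any time, by \eqref{eq:density}. By Step 1, the number of retired indices is at most the sum of all squared steps, which is at most the final value of $\one^\top\eta$. Under the assumption of (iii), this gives $\one^\top\delta\le B+N/4\le N/2$.
\end{proof}

One game accounts for a decrease of order $\epsilon^2/L$. To reach an arbitrary $\Delta$, games are chained on two alternating halves of the coordinates.

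\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n$ be large, $N=\lfloor n/2\rfloor$ and $M=N/48$, and let $I_0,I_1$ be disjoint sets of $N$ indices. Fix $k\ge1$ and a coordinate sweep method started at $0$. Steps 1--4 construct a function $F$ with $F(0)=0$ such that, for an absolute constant $C_2$,
\begin{equation}\label{eq:goal}
\nabla F\text{ is $C_2$-Lipschitz},\qquad\inf F\ge-C_2N(1+k/m),\qquad\|\nabla F(y)\|\ge\sqrt N/8
\end{equation}
at all positions $y$ of the first $k$ sweeps.

\emph{Step 1: the answers.} Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,8]$ and $1$ on $[9,\infty)$. Let
$$G(u,v)=u+\Gamma(u+v)(13+v-u).$$
On $[-1,12]^2$, $|G|\le25$, and the partial derivatives satisfy $0\le G_u,G_v\le C_1$ and $G_u+G_v\ge1$, where $C_1$ is absolute.

Game $p$ is played on $I_{p\bmod2}$ in the variables $\xi_l=\tanh(x_l-z^p_l)$, where $z^p$ is the position of the method when that game starts. Its rounds are the parts of the sweeps during which it runs. Its adversary follows Lemma \ref{lem:game}. Write $\mu_p(x)=\mu(\xi)$ and $u_p=\mu_p/M$.

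The run is divided into \emph{periods} $p=0,1,\dots$. Games $0$ and $1$ start at the outset. In period $p$, games $p$ and $p+1$ are running, and the function shown on each visited line is
\begin{equation}\label{eq:answer}
F=-M\big(13p+G(u_p,u_{p+1})\big).
\end{equation}
Call $u_p+u_{p+1}$, evaluated at the current position, the \emph{level}. The period ends with the first move that brings the level to $11$ or more. Then game $p$ stops and game $p+2$ starts. All games stop after sweep $k$.

Along a visited line, $u_p$ and $u_{p+1}$ vary by at most $2/M$, so they stay in $[-1,12]$. The function \eqref{eq:answer} is nonincreasing along the line, and it is constant unless the visit is an open visit of one of the two games. Every move therefore increases a coordinate and is a legal step. Each game ends with $\one^\top\eta\le12M=N/4$.

\emph{Step 2: the length of a period.} The following two facts hold on the entire visited line.
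\begin{itemize}
\item[(a)] If the level is at most $7$, then $G=u_p$. Only game $p$ can advance.
\item[(b)] If the level is at least $10$, then $G=13+u_{p+1}$. Only game $p+1$ can advance.
\end{itemize}
By (a), $u_{p+1}=0$ until $u_p>7$. A move raises the level by less than $1/M$, so period $p$ ends with $u_{p+1}\le5$. Hence every period starts at level at most $5$, and \eqref{eq:answer} gives the same value at the current position before and after a change of period.

In a completed period, $\mu_p$ increases by at least $2M$ under (a), and $F$ decreases by at least $2M$. By Lemma \ref{lem:game}(i), the period meets at least $m/48$ sweeps. Consecutive periods share at most one sweep. So the number $P$ of completed periods satisfies $P(m/48-1)\le k$, and $P\le96k/m$ for large $n$.

\emph{Step 3: regularity.} Let $E$ be the union of the visited lines. On the lines visited while game $p$ runs, let $g_p(x)$ have entries $g(\xi)_l(1-\xi_l^2)$ for $l\in I_{p\bmod2}$ and zero elsewhere. Here $g$ is given by Lemma \ref{lem:game} for that game. Both $\tanh$ and its derivative are $1$-Lipschitz, and $g$ takes values in $[0,1]^N$. Hence $(\mu_p,g_p)$ is $C$-regular and $\|g_p\|\le\sqrt N$. With $r=\|x'-x\|$, it follows that
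\begin{equation}\label{eq:lip}
|\mu_p(x')-\mu_p(x)|\le\min\{\sqrt Nr+Cr^2,\,2N\}\le C\sqrt Nr.
\end{equation}
On the lines of period $p$, define $\gamma=-G_ug_p-G_vg_{p+1}$, with the derivatives of $G$ taken at $(u_p,u_{p+1})$. Then $\|\gamma\|\le C\sqrt N$.

At a position $y$, Lemma \ref{lem:game}(iii) gives $\one^\top g_p(y)\ge N/2-\one^\top\eta\ge N/4$, and likewise for $g_{p+1}$. These two vectors have disjoint supports of size at most $N$, and $\max\{G_u,G_v\}\ge\frac12$. Therefore $\|\gamma(y)\|\ge\sqrt N/8$.

It is now shown that $(F,\gamma)$ is $C$-regular on $E$. Let $x$ lie on the line of a visit to $i$ from $y$. Let $x'$ lie on the line of the same or a later visit, to $j$ from $y'$. Put $r=\|x'-x\|$ and $D=F(y)-F(y')\ge0$. Each case below gives \eqref{eq:regular} for both orders of $x$ and $x'$. Taking $r=0$ also shows that $F$ and $\gamma$ are well defined.

\emph{Case 1: the visits lie in the same period.} By \eqref{eq:lip}, the arguments of $G$ at $x$ and $x'$ differ by at most $Cr/\sqrt N$. The first and second derivatives of $G$ are bounded on $[-1,12]^2$. So $\gamma$ changes by at most $Cr+C(r/\sqrt N)\sqrt N\le Cr$, and the remainder in \eqref{eq:regular} is at most $Cr^2+CM(r/\sqrt N)^2\le Cr^2$.

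\emph{Case 2: the periods differ and $D<M/2$.} By Step 2, the periods are consecutive, say $p$ and $p+1$. The level at $y$ is at least $10$, since otherwise the later moves under (b) would lower $F$ by at least $M-1$. The level at $y'$ is at most $7$, since otherwise the earlier moves under (a) would lower $F$ by at least $2M$. On both lines, therefore, $F=-13M(p+1)-\mu_{p+1}$ and $\gamma=-g_{p+1}$. The regularity of $(\mu_{p+1},g_{p+1})$ applies.

\emph{Case 3: $D\ge M/2$.} The moves from $y$ to $y'$ meet at most $2+D/(2M)\le5D/M$ periods. In each period, the moves in coordinates $i$ and $j$ lower $F$ by at most $2C_1$. The moves in any other coordinate $l$ have total length $x'_l-x_l$, and they lower $F$ by at most $C_1(x'_l-x_l)$. Thus
$$D\le C_1\sqrt n\,r+10C_1D/M,$$
and $D\le2C_1\sqrt n\,r$ for large $n$. Since $D\ge M/2$, this gives $\sqrt N\le Cr$ and $D\le Cr^2$. Now $\|\gamma(x)\|,\|\gamma(x')\|\le Cr$ and $|F(x')-F(x)|\le D+4C_1\le Cr^2$, which imply \eqref{eq:regular}.

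\emph{Step 4: extension.} Let $V=M(13P+25)$. On $E$, $|F|\le V$ and $\|\gamma\|\le C\sqrt V$. Set $F=0$ and $\gamma=0$ at all points whose distance to $E$ is at least $\sqrt V$. The enlarged pair is still $C$-regular, so Theorem \ref{thm:ext} extends it to $\R^n$. Every remaining point lies within $\sqrt V$ of $E$, and hence $\inf F\ge-CV\ge-CN(1+k/m)$.

The extension agrees with every answer given. Since the method is deterministic, it follows the constructed run when applied to $F$. This proves \eqref{eq:goal}.

\emph{Step 5: scaling.} Let $b=16C_2\epsilon/(L\sqrt N)$ and $A=16\epsilon b/\sqrt N$. The substitution $f(x)=AF((x-x_0)/b)$ turns the given method for $f$ into a coordinate sweep method for $F$, to which \eqref{eq:goal} is applied. Then $\nabla f$ is $L$-Lipschitz, $\|\nabla f\|\ge2\epsilon$ at all positions of the first $k$ sweeps, and
$$f(x_0)-\inf f\le256\,C_2^2\,\frac{\epsilon^2}{L}\Big(1+\frac km\Big).$$
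This is at most $\Delta$ when $L\Delta\ge512C_2^2\epsilon^2$ and $k\le mL\Delta/(512C_2^2\epsilon^2)$. Since $m\ge(\log n)/C$, the theorem follows.
\end{proof}

\section{Conclusion and open directions}\label{sec:conc}

The factor $n^2$ in the complexity of deterministic direct search on smooth functions is not forced by the use of a fixed positive basis. Sweeping the coordinate directions reduces it to $n\log n$, and this is the exact order for deterministic coordinate sweep methods. For each size from $n+1$ to $2n$, orthogonal regular simplices attain the best order available under the sufficient decrease test of Corollary \ref{cor:rates}. These results concern the number of evaluations. They do not identify the exact maximum of the cosine measure asked for in \cite{HJ}.

Three questions remain. First, the proof of Theorem \ref{thm:lower} uses the fact that a coordinate is not revisited within a sweep. It does not decide whether a deterministic descent method that revisits coordinates freely can achieve $O(n\epsilon^{-2})$. Second, for $s<2n$ the lower bound assumes sufficient decrease, and methods that accept any decrease might do better. Third, the quadratic measure of a maximal positive basis is the smallest singular value of a linear basis it contains, so it is easy to compute. An efficient way to estimate it for intermediate positive bases would make \eqref{eq:tuned} a practical tool for comparing them.

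\begin{thebibliography}{99}\small
\bibitem{BT} A. Beck and L. Tetruashvili, \emph{On the convergence of block coordinate descent type methods}, SIAM J. Optim., 23 (2013).
\bibitem{BKLL} A. Brilli, M. Kimiaei, G. Liuzzi and S. Lucidi, \emph{Worst case complexity bounds for linesearch-type derivative-free algorithms}, J. Optim. Theory Appl., 203 (2024).
\bibitem{CSWD} X. Cai, C. Song, S. J. Wright and J. Diakonikolas, \emph{Cyclic block coordinate descent with variance reduction for composite nonconvex optimization}, Proc. ICML, 2023.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{Davis} C. Davis, \emph{Theory of positive linear dependence}, Amer. J. Math., 76 (1954).
\bibitem{DV} M. Dodangeh and L. N. Vicente, \emph{Worst case complexity of direct search under convexity}, Math. Program., 155 (2016).
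\bibitem{DVZ} M. Dodangeh, L. N. Vicente and Z. Zhang, \emph{On the optimal order of worst case complexity of direct search}, Optim. Lett., 10 (2016).
\bibitem{Survey} K. J. Dzahini, F. Rinaldi, C. W. Royer and D. Zeffiro, \emph{Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms}, arXiv:2403.05322.
\bibitem{Grapiglia} G. N. Grapiglia, \emph{Quadratic regularization methods with finite-difference gradient approximations}, Comput. Optim. Appl., 85 (2023).
\bibitem{GRVZ} S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang, \emph{Direct search based on probabilistic descent}, SIAM J. Optim., 25 (2015).
\bibitem{HJ} W. Hare and G. Jarry-Bolduc, \emph{A deterministic algorithm to compute the cosine measure of a finite positive spanning set}, Optim. Lett., 14 (2020); arXiv:2004.03507.
\bibitem{HJP} W. Hare, G. Jarry-Bolduc and C. Planiden, \emph{Nicely structured positive bases with maximal cosine measure}, Optim. Lett., 17 (2023).
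\bibitem{HS} W. Hare and S. Sun, \emph{On the computation of the cosine measure in high dimensions}, arXiv:2506.19723.
\bibitem{Ivanov} G. Ivanov, \emph{Zong's problem on $2d$ half-spaces containing the unit ball}, arXiv:2609.38394.
\bibitem{KS} B. S. Kashin and A. A. Saakyan, \emph{Orthogonal Series}, American Mathematical Society, 1989.
\bibitem{Kolda} T. G. Kolda, R. M. Lewis and V. Torczon, \emph{Optimization by direct search: New perspectives on some classical and modern methods}, SIAM Rev., 45 (2003).
\bibitem{LeGruyer} E. Le Gruyer, \emph{Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space}, Geom. Funct. Anal., 19 (2009).
\bibitem{LS} S. Lucidi and M. Sciandrone, \emph{On the global convergence of derivative-free methods for unconstrained optimization}, SIAM J. Optim., 13 (2002).
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
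\bibitem{Oswald} P. Oswald, \emph{On the convergence rate of SOR: a worst case estimate}, Computing, 52 (1994).
\bibitem{SunHong} R. Sun and M. Hong, \emph{Improved iteration complexity bounds of cyclic block coordinate descent for convex problems}, Adv. Neural Inf. Process. Syst., 28 (2015).
\bibitem{Tikhomirov} K. E. Tikhomirov, \emph{On the distance of polytopes with few vertices to the Euclidean ball}, Discrete Comput. Geom., 53 (2015).
\bibitem{Vicente} L. N. Vicente, \emph{Worst case complexity of direct search}, EURO J. Comput. Optim., 1 (2013).
\bibitem{Wells} J. C. Wells, \emph{Differentiable functions on Banach spaces with Lipschitz derivatives}, J. Differential Geom., 8 (1973).
\bibitem{ZhangLi} C. Zhang and T. Li, \emph{Comparisons are all you need for optimizing smooth functions}, arXiv:2405.11454.
\end{thebibliography}
\end{document}
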